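\documentclass[envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\neX}{\mathsf{X}}
\newcommand{\Glob}{\mathsf{G}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\lex}{\sqsubseteq}
\newcommand{\gap}{\leq_{\mathrm{gap}}}
\newcommand{\Kr}{\mathrm{Kr}}
\newcommand{\Gp}{\mathrm{Gap}}
\newcommand{\TREE}{\mathrm{TREE}}
\newcommand{\Time}{\mathbf{TIME}}
\newcommand{\cTREE}{\mathbf{TREE}}
\newcommand{\cGAP}{\mathbf{GAP}}
\newcommand{\CA}{\Pi^1_1\text{-}\mathrm{CA}_0}
\newcommand{\ATR}{\mathrm{ATR}_0}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\code}{\operatorname{code}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\lst}{\operatorname{list}}
\newcommand{\nil}{\mathsf{e}}
\newcommand{\Old}{\mathit{Old}}
\newcommand{\New}{\mathit{New}}

\begin{document}
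\title{Constraint LTL over Trees with One Freeze Register:
  Finite Satisfiability at TREE and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Constraint LTL over the infinitely branching tree is PSPACE-complete, but it
only compares data values at a bounded distance in time. We add one freeze
register and determine the complexity of satisfiability and model checking on
finite data words. With prefix order, lexicographic order and greatest common
prefixes as constraints, both problems are complete, under elementary
reductions, for the time class of Friedman's function TREE. If constraints may
also put a constant lower bound on the letters between a node and a descendant,
both problems remain decidable. They become complete for the corresponding class
of Kruskal's theorem with the gap condition. In this second case no decision
procedure can be proved to terminate in $\CA$.
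\end{abstract}

\section{Introduction}

A specification of a program with a stack has to relate the stack contents at
different moments of an execution. Stack contents are the nodes of an infinite
tree, which motivates temporal logics whose atoms are constraints over that
tree. Kartzow and Weidner \cite{KW15} proved that LTL with prefix and
lexicographic constraints over $\Q^*$ is PSPACE-complete. Demri and Deters
\cite{DD16} obtained the same bound for comparisons of the lengths of common
prefixes, and Michaliszyn \cite{Mic26} for prefix and suffix constraints on
binary words.

These logics are local: a constraint sees a bounded window of the execution.
The standard way to remove this restriction is a \emph{freeze register} $r$,
which stores a value for later comparisons. For instance,
\[
  \Glob\bigl(\mathit{call}\to{\downarrow_1}\neX((r\preceq_3 x_1)\Until(r=x_1))\bigr)
\]
says that after each call the stack $x_1$ returns to its present content, and
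that meanwhile all frames on top of this content have privilege at least~$3$.
The \emph{threshold constraint} $u\preceq_j v$ used here means that $v$ extends
$u$ by letters that are at least $j$. Even with equality as the only constraint,
satisfiability is undecidable with two registers or on infinite words
\cite{DL09}. We therefore consider one register and finite words.

We find the exact price of this register. First, take the prefix order, the
lexicographic order and the greatest common prefix, which are the ingredients of
the common ancestor trees of \cite{KW15}. Satisfiability and model checking are
then complete for the class of problems decidable in time $\TREE(f(n))$ with $f$
elementary, where $\TREE$ is Friedman's function from the finite form of
Kruskal's theorem. Second, add threshold constraints. The problems stay
decidable, and they are complete for the analogous class of Friedman's extension
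of Kruskal's theorem by the gap condition. It follows that no algorithm for the
first logic provably terminates in $\ATR$. For the second logic the same holds
for $\CA$, the strongest of the five main systems of reverse mathematics.

The results relate to earlier work as follows.
\begin{enumerate}
\item One-register LTL on finite words is Ackermann-complete over equality
  \cite{DL09,FFSS11} and decidable over linearly ordered data \cite{Fig12}. The
  closest result is due to Decker and Thoma \cite{DT16}. Their data values form
  a tree whose depth is bounded in each instance, and their logic is complete for
  the class $\mathbf{F}_{\varepsilon_0}$ of \cite{Sch16}, which lies at the
  limit of Peano arithmetic. We know of no higher completeness result for a
  freeze logic in the literature.
\item It is a known principle that well-quasi-orders on finite substructures
  make one-register formalisms decidable \cite{BBKL12}. Our upper bounds follow
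  this principle. The main contribution is the matching lower bounds.
\item Lower bounds for lossy systems usually compute a Hardy function, use its
  value as a budget, and then invert the computation, all with gadgets that
  tolerate losses \cite{CS08,HSS14,DT16,BS26}. We instead run an ordinary Turing
  machine on every subset of the memory. One of these calls works on exactly the
  cells that are never lost, and so this call is error-free.
\item We have to turn bad sequences of trees into descending sequences of
  ordinals. The method, which removes one tree at a time from a description of a
  set of trees, goes back to Schmidt \cite{Sch79}, Rathjen and Weiermann
  \cite{RW93} and Hasegawa \cite{Has94}. See also \cite{GS16} for expressions
  denoting sets of trees, and \cite{Fre20} for the gap condition as an iterated
  fixed point. We give complete proofs, since we need the ordinals to be
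  efficiently represented by trees of the same kind.
\end{enumerate}

Some questions remain open. Our lower bounds use the lexicographic order, and
they use either greatest common prefixes or thresholds. The logic with only the
two orders is decidable by our upper bound, but we do not determine its
complexity. Nor do we determine the complexity for a fixed finite branching
degree.

\section{Model Checking Freeze LTL with Constraints over Trees}

This section defines the logic and the two complexity classes. It then derives
the main theorem from the results of Sections~\ref{sec:upper}
and~\ref{sec:lower}.

\subsection{LTL with Constraints and One Register}

Data values are words in $\Q^*$. We write $\preceq$ for the prefix order, $\lex$
for the lexicographic order, and $u\sqcap v$ for the greatest common prefix. The
order $\lex$ is linear and extends $\preceq$. We treat $\sqcap$ as the ternary
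relation $u\sqcap v=w$. For an integer $j\geq1$, let $u\preceq_j v$ if $v=uw$
and every letter of $w$ is at least $j$.

A \emph{term} is a variable $x_l$, its next value $\neX x_l$, the register $r$,
or a constant from $\Q^*$. An \emph{atom} applies equality or one of the above
relations to terms. Formulas are given by
\[
  \varphi ::= \text{atom}\mid\neg\varphi\mid\varphi\land\varphi\mid
  \neX\varphi\mid\varphi\Until\varphi\mid{\downarrow_l}\varphi .
\]
A \emph{data word} is a finite nonempty sequence $w=\bar w_1\dots\bar w_N$ of
tuples $\bar w_i=(w_i^1,\dots,w_i^n)$ of data values. A formula is evaluated at
a triple $(w,i,v)$, where $i$ is a position and $v$ is the value of $r$. The
terms $x_l$ and $\neX x_l$ denote $w_i^l$ and $w_{i+1}^l$. We put
$(w,i,v)\models{\downarrow_l}\varphi$ if $(w,i,w_i^l)\models\varphi$. The other
connectives, and the derived operator $\Glob$, have their usual meaning. At
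position $N$, formulas $\neX\varphi$ and atoms containing some $\neX x_l$ are
false. The word $w$ is a \emph{model} of $\varphi$ if
$(w,1,\varepsilon)\models\varphi$. We use propositions as abbreviations for
equalities between additional variables.

A \emph{constraint automaton} is a finite automaton whose transitions carry
Boolean combinations of atoms without $r$. These constrain consecutive tuples
of a data word, as in \cite{KW15}, and acceptance is by final states.
\emph{Satisfiability} asks whether a formula has a model. \emph{Model checking}
asks whether a given constraint automaton accepts some model of a given formula.

\subsection{Bad Sequences and Complexity Classes}

A \emph{$k$-tree} is a finite ordered tree with labels in $\{1,\dots,k\}$. We
write it as $a(f)$, where $a$ is the label of the root and the \emph{forest} $f$
is the sequence of immediate subtrees. Its size $|t|$ is the number of nodes. A
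relation $\leq$ on trees is extended to forests: $t_1\dots t_p\leq g$ if $g$ has
a subsequence $s_1\dots s_p$ with $t_i\leq s_i$ for all $i$.

\begin{definition}
We have $a(f)\leq b(g)$ if either $a=b$ and $f\leq g$, or $a(f)\leq s$ for some
tree $s$ of the sequence $g$. The relation $\gap$ is defined in the same way,
except that the second alternative also requires $b\geq a$.
\end{definition}

Thus $t\leq s$ means that some injection $h$ from the nodes of $t$ to those of
$s$ preserves labels, greatest common ancestors and the left-to-right order. For
$\gap$ there is the additional \emph{gap condition}. If $v$ is a child of $u$,
then all nodes strictly between $h(u)$ and $h(v)$ have a label at least that of
$v$. If $v$ is the root, this applies to all proper ancestors of $h(v)$.

A sequence $t_1,t_2,\dots$ of $k$-trees is \emph{controlled} if $|t_i|\leq ki$
for all $i$. It is \emph{bad} for $\leq$ if there are no $i<j$ with
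$t_i\leq t_j$, and likewise for $\gap$. Let $\Kr(k)$ and $\Gp(k)$ be the maximal
lengths of controlled sequences of $k$-trees that are bad for $\leq$ and for
$\gap$, respectively. They are finite by the theorems of Kruskal \cite{Kru60}
and Friedman \cite{Sim85}. Their finiteness also follows from
Appendix~\ref{app:descent}.

\begin{definition}
For $L\colon\N\to\N$, let $\Time(L)$ be the class of problems decidable in time
$g(L(f(n)))$ for some elementary functions $f,g$. Put $\cTREE=\Time(\Kr)$ and
$\cGAP=\Time(\Gp)$. Hardness refers to many-one reductions computable in
elementary time.
\end{definition}

Friedman's $\TREE(k)$ is defined like $\Kr(k)$, but with unordered trees and the
bound $|t_i|\leq i$. The next lemma, proved in Appendix~\ref{app:tree},
justifies the name of the first class.

\begin{lemma}\label{lem:tree}
$\cTREE=\bigcup_{f\text{ elementary}}\mathrm{DTIME}(\TREE(f(n)))$.
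\end{lemma}

\subsection{Satisfiability and Model Checking of Freeze LTL}

\begin{theorem}\label{thm:main}
Consider satisfiability and model checking for LTL with one register on finite
data words over $\Q^*$.
\begin{enumerate}
\item With the relations $\preceq,\lex,\sqcap$, both problems are
  $\cTREE$-complete.
\item With the relations $\preceq,\lex$ and all $\preceq_j$, with or without
  $\sqcap$, both problems are $\cGAP$-complete. This remains true over
  $\{1,\dots,b\}^*$ if $b$ is part of the input.
\end{enumerate}
The upper bounds allow constants from the tree, and the lower bounds use none.
\end{theorem}
\begin{proof}
Some constraint automaton accepts every data word. Conversely, a formula can
describe the accepting runs of a constraint automaton by using propositions for
the states. So the two problems are equivalent, and we consider satisfiability.
The upper bounds are Proposition~\ref{prop:upper}. The lower bounds follow from
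Proposition~\ref{prop:descent}, Theorem~\ref{thm:hard} and
Lemma~\ref{lem:formula}. For finite branching, note that in the second case
every positive instance produced there has a model over $\{1,\dots,k+4\}^*$,
where $k$ is computed by the reduction. \qed
\end{proof}

We quote the following results of Friedman \cite{Sim85,Smi85,FRS87}. No provably
total computable function of $\ATR$ bounds $\Kr$, and no provably total
computable function of $\CA$ bounds $\Gp$. These results are often stated for
unordered trees, with size bound $k+i$ and no gap condition at the root. After
ordering the children arbitrarily, a bad sequence in that sense is a controlled
bad sequence of $(k+1)$-trees in ours.

\begin{corollary}\label{cor:unprovable}
The problems in part~1 of Theorem~\ref{thm:main} cannot be decided within a time
bound that is provably total in $\ATR$. Those in part~2 cannot be decided within
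a time bound that is provably total in $\CA$. In particular, no decision
procedure provably terminates in the respective theory.
\end{corollary}
\begin{proof}
Let $L$ be $\Kr$ or $\Gp$. Fix a coding of Turing machines in which codes can be
padded to any greater length. Let $H$ be the set of codes $w$ whose machine does
not accept $w$ within $L(|w|)$ steps. Exhaustive search computes $L(k)$ in time
elementary in $L(k)$, so $H\in\Time(L)$.

A provably total time bound for a $\Time(L)$-hard problem gives a machine that
decides $H$ within a provably total bound $h$. If $h(n)\leq L(n)$ and this
machine has a code $w$ of length $n$, then $w\in H$ if and only if $w\notin H$.
Hence $L(n)<h(n)$ for almost all $n$, contrary to Friedman's results. Finally,
the worst-case running time of a provably terminating algorithm is provably
total. \qed
\end{proof}

\begin{remark}
Kruskal's theorem is provable in $\CA$ \cite{Sim85}, so $\Kr$ is provably total
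there. Hence the problems with threshold constraints are not in $\cTREE$.
\end{remark}

\section{Short Models and Bad Sequences}\label{sec:upper}

Kartzow and Weidner compare the common ancestor trees of single configurations.
We compare the common ancestor trees of whole histories.

\begin{lemma}\label{lem:short}
A satisfiable formula $\varphi$ has a model of length at most $\Gp(k)$, where
$k$ is computable from $\varphi$ in elementary time. If $\varphi$ has no
threshold constraints, it has a model of length at most $\Kr(k)$. Both claims
also hold over $\{1,\dots,b\}^*$.
\end{lemma}
\begin{proof}
Let $w=\bar w_1\dots\bar w_N$ be a shortest model. Let $C$ consist of
$\varepsilon$ and all prefixes of the constants in $\varphi$. Let $V_i$ be the
closure under $\sqcap$ of $C$ and the values at positions $1,\dots,i$. This is
an ordered tree with at most $2(|C|+ni)$ nodes. Give each $v\in V_i$ a colour
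that records
\begin{itemize}
\item which element of $C$ it is, if any,
\item the set of $l$ with $w_i^l=v$, and
\item the set of subformulas $\psi$ of $\varphi$ with $(w,i,v)\models\psi$.
\end{itemize}

Suppose that $i<j$ and that an injection $h\colon V_i\to V_j$ preserves the
colours and preserves the relations used in $\varphi$ in both directions. Then
$h$ fixes $C$ and $h(\bar w_i)=\bar w_j$. Put
\[
  w'=h(\bar w_1)\dots h(\bar w_{i-1})\,\bar w_j\dots\bar w_N .
\]
We claim that for all $p\leq i$, all $v\in V_i$ and all subformulas $\psi$,
\[
  (w,p,v)\models\psi\iff(w',p,h(v))\models\psi .
\]
For $p=i$ this is preservation of colours, since the truth of a formula only
depends on the remaining suffix. For $p<i$ use downward induction on $p$ and an
inner induction on $\psi$. Atoms and freeze operators at $p$ only involve values
in $V_i$, and $\psi_1\Until\psi_2$ is equivalent to
$\psi_2\lor(\psi_1\land\neX(\psi_1\Until\psi_2))$. This proves the claim. It
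makes $w'$ a shorter model, so no such $h$ exists.

Without thresholds, use the colours as labels. Then $V_1,\dots,V_N$ is bad for
$\leq$, and it is a controlled sequence of $k$-trees for an elementary $k$.

Otherwise let $d$ be the largest threshold in $\varphi$. Define the
\emph{priority} of a letter $q$ as $1+|\{j\in\{1,\dots,d\}:j\leq q\}|$. Label
the root of $V_i$ by~$1$. Label every other node by the least priority of a
letter between its parent and itself. Then give every node an additional first
child. This child is a leaf whose label is greater than $d+1$ and identifies the
colour of the node.

Consider a gap embedding $h$ between two such trees. It maps the additional leaf
of $v$ to that of $h(v)$, because all inner nodes have labels at most $d+1$ and
cannot be skipped. So $h$ preserves colours. It maps an edge with least priority
$a$ to a path with least priority exactly $a$. So it preserves
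$\preceq_1,\dots,\preceq_d$ in both directions. Hence the sequence is bad for
$\gap$, and again it is controlled for an elementary $k$. \qed
\end{proof}

\begin{proposition}\label{prop:upper}
Satisfiability is in $\cGAP$, and without thresholds it is in $\cTREE$. This
holds over $\Q^*$, and over $\{1,\dots,b\}^*$ with $b$ in the input.
\end{proposition}
\begin{proof}
Compute the bound $N$ of Lemma~\ref{lem:short} by exhaustive search. Consider a
model of length at most $N$, and the tree $V$ generated by $C$ and all its
values. On each edge of $V$ from $u$ to $uz\notin C$, replace $z$ by its first
letter followed by its least letter. This preserves all relations and constants,
and it bounds the length of the values by $2|V|$. Over $\Q^*$, moreover, only the
relative order of the letters, the letters of constants and the thresholds
matters. So it suffices to test a number of candidates that is elementary in $N$
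and the input size. \qed
\end{proof}

\section{Reachability in Lossy Cell Automata}\label{sec:lower}

We first introduce automata with an unreliable memory located in the tree, and
we translate them into the logic. We then state what we need to know about bad
sequences. Finally we show how such an automaton verifies a long computation of
a Turing machine.

\subsection{Lossy Cell Automata}

\begin{definition}
A \emph{lossy cell automaton} has finitely many states, among them an initial
and a different final state, \emph{pointers} $\bar x=(x_1,\dots,x_n)$, a finite
alphabet $\Gamma$, and finitely many transitions $(q,a,b,\theta,\beta,q')$.
Here $a,b\in\Gamma\cup\{\bot\}$, $\beta(\bar x,\bar x')$ is a quantifier-free
formula over the relations of the tree, and
$\theta=(\theta_c(r,\bar x))_{c\in\Gamma}$ is a family of such formulas.
Transitions into the final state have $\beta=\mathit{true}$.

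A configuration consists of a state, pointer values $\bar u$, and a finite
partial map from $\Q^*$ to $\Gamma$. The elements of its domain are the
\emph{cells}, and $\bot$ stands for ``undefined''. The above transition leads
from $q$ to $q'$ as follows.
\begin{enumerate}
\item An arbitrary set of cells is lost.
\item The content of $u_1$ must now be $a$. Every other cell $v$ must satisfy
  $\theta_c(v,\bar u)$, where $c$ is its content.
\item The content of $u_1$ becomes $b$, and the pointers take any values
  $\bar u'$ with $\beta(\bar u,\bar u')$.
\end{enumerate}
The automaton \emph{accepts} if it can reach the final state from a
configuration with the initial state and no cells.
\end{definition}

The following translation adapts the encoding of faulty counters in \cite{DL09}.

\begin{lemma}\label{lem:formula}
From a lossy cell automaton one can compute in polynomial time a formula over
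the same relations that is satisfiable if and only if the automaton accepts.
This holds over $\Q^*$ and over $\{1,\dots,b\}^*$ for $b\geq2$.
\end{lemma}
\begin{proof}
A model lists the steps of a run in reverse order. Each position carries one
transition $\tau$, given by propositions, and the pointer values before that
step. A formula without register says that the states match, that the run leads
from the initial to the final state, and that $\beta(\neX\bar x,\bar x)$ holds
for the constraint $\beta$ of the transition at the next position.

Let $\mathit{read}_a$ and $\mathit{write}_a$ say that the current transition
reads, respectively writes, $a$. Let
$\mathit{test}_a=\bigvee_\tau(\tau\land\theta^\tau_a(r,\bar x))$. We add the
conjunct
\[
  \Glob\bigwedge_{a\in\Gamma}\Bigl(\mathit{read}_a\to{\downarrow_1}\neX
  \bigl((r\neq x_1\land\mathit{test}_a)\Until(r=x_1\land\mathit{write}_a)\bigr)\Bigr).
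\]
Every accepting run gives a model. Indeed, a cell that is read received its
content at the latest earlier step at this node, and it has passed all tests
since then.

Conversely, take a model and execute its steps. Keep a written cell if there is
a later step at this node and the first such step reads an element of $\Gamma$.
Otherwise lose the cell at the beginning of the following step. The displayed
conjunct ensures that all reads and all tests succeed. \qed
\end{proof}

We describe automata by programs, and we let cell contents have several tracks.
Let $Y$ be the set of cells whose content lies in a given subset of $\Gamma$. An
automaton can move a pointer to the $\lex$-next cell of $Y$. To do so, it
guesses this cell, reads it, and tests that no cell of $Y$ lies in between. In
the same way it can find the previous or the first cell of $Y$, or verify that
the requested cell does not exist.

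A \emph{pass} through $Y$ visits cells in increasing order by these operations.
It only visits current members of $Y$, and it skips no cell that belongs to $Y$
throughout the pass. The automaton can also use a track of $Y$ as the tape of a
Turing machine. This simulation is correct as long as $Y$ does not change.

\subsection{Descent Systems}

Let $\sigma$ be a finite set of relations of the tree that contains $\preceq$
and $\lex$. A \emph{$\sigma$-pattern} is a finite coloured $\sigma$-substructure
of $\Q^*$ that has a $\preceq$-least element. We identify isomorphic patterns. A
pattern is written down by listing its colours and relation tables in the order
$\lex$. We write $P\hookrightarrow P'$ if $P$ is isomorphic to an induced
substructure of $P'$.

\begin{definition}
A \emph{descent system} for $L\colon\N\to\N$ gives, for each $k\geq1$, a set
$\sigma_k$ of relations, a finite set of colours, and a finite directed graph.
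The vertices are pairs $(P,i)$ of a $\sigma_k$-pattern and a \emph{level}
$i\in\N$, and every edge increases the level by one. We require the following.
\begin{description}
\item[(D1)] Exactly one vertex, the \emph{root}, has level $0$. A path with
  $L(k)$ edges starts there.
\item[(D2)] The set $\sigma_k$, the colours, and the vertices of level $i$ with
  their outgoing edges are computable in time elementary in $k+i$.
\item[(D3)] The patterns of the graph can be assigned ordinals $o(P)$ such that
  $o(P')<o(P)$ for every edge $(P,i)\to(P',i+1)$, and $o(P)\leq o(P')$ whenever
  $P\hookrightarrow P'$.
\end{description}
\end{definition}

\begin{proposition}\label{prop:descent}
\begin{enumerate}
\item $\Kr$ has a descent system with $\sigma_k=\{\preceq,\lex,\sqcap\}$.
\item $\Gp$ has a descent system with
  $\sigma_k=\{\preceq,\lex,\preceq_1,\dots,\preceq_{k+4}\}$ whose patterns occur
  in $\{1,\dots,k+4\}^*$.
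\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:descent}. The automaton constructed next never
computes with the ordinals. They only serve to show that an accepting run
exists.

\subsection{Reachability and Certification of Long Computations}

\begin{theorem}\label{thm:hard}
Suppose that $L$ has a descent system. Then every problem in $\Time(L)$ reduces
in elementary time to acceptance of lossy cell automata. The automaton for a
given input uses equality and the relations $\sigma_k$, for a $k$ computed by
the reduction. If it accepts and the patterns for $k$ occur in
$\{1,\dots,b\}^*$ with $b\geq2$, then it has an accepting run within that tree.
\end{theorem}

Let a deterministic Turing machine $M$ decide the problem in time $g(L(f(n)))$.
Fix an input $w$, put $k=f(|w|)$, and consider the graph for $k$. Choose $p_0$
and put $p_{i+1}=2^{p_i}$, in such a way that $p_i$ bounds $|w|$, $g(i)$ and the
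time in (D2) for all $i$. An elementary $p_0$ suffices. Indeed, write $\exp_c$
for the $c$-fold exponential. Then $p_0=\exp_c(|w|)$ gives
$p_i\geq\exp_c(|w|+i)$.

Each cell has a fixed colour, which is either a pattern colour or the additional
colour \emph{pad}. A set of cells \emph{represents} the vertex $(P,i)$ if it
consists of a copy of $P$ and exactly $p_i$ pad cells. A set \emph{contains} a
vertex if one of its subsets represents it. A vertex is \emph{safe} if, for
every vertex $(P',i')$ reachable from it in zero or more steps, $M$ does not
reject $w$ within $p_{i'}$ steps. By (D1), the root is safe if and only if $M$
accepts $w$.

The automaton keeps two disjoint sets of cells, $\Old$ and $\New$. Its invariant
is that every vertex contained in $\Old$ is safe. Losses cannot destroy this
property. Cells of $\New$ can be \emph{marked}, and $Z$ denotes the set of
marked cells. The following procedure uses a track of $Z$ as its work tape.

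\medskip\noindent\textbf{Procedure Check.}
\begin{enumerate}
\item Determine whether $Z$ represents a vertex $(P,i)$. If it does not, return.
\item Block if $M$ rejects $w$ within $p_i$ steps.
\item For each edge $(P,i)\to(P',i+1)$, select an arbitrary set
  $S\subseteq\Old$ in one pass through $\Old$. Then verify by passes through $S$
  that $S$ represents $(P',i+1)$, and block if this fails. The first pass checks
  the colours. For each entry of a relation table of $P'$, a further pass puts
  pointers on the corresponding cells and checks the entry. \emph{Every} pass
  through $S$ counts the visited cells and blocks unless there are exactly
  $|P'|+p_{i+1}$ of them.
\item Return.
\end{enumerate}

In step~1 the procedure counts the pad cells of $Z$ and tests whether their
number is some $p_i$. If so, it computes the vertices of level $i$ and uses
pointers to compare their patterns with the other cells of $Z$. With counters in
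binary, all steps need space $O(|Z|)$. So a large enough tape alphabet suffices.
The data $w$, $k$ and $p_0$ are stored in the finite control.

Whatever losses occur, Check creates no cells. It also changes no colours, no
marks and no membership in $\Old$ or $\New$.

\begin{lemma}\label{lem:check}
Suppose that $Z$ represents $(P,i)$ and that a call of Check returns without
losing a cell of $Z$. Then $M$ does not reject $w$ within $p_i$ steps, and
$\Old$ contained all successors of $(P,i)$ when the call began. Conversely, if
these two conditions hold, or if $Z$ represents no vertex, then Check has a
returning execution without losses.
\end{lemma}
\begin{proof}
The work tape is reliable, so only losses in $\Old$ matter. Fix an edge, and let
$S_1$ be the set visited by the first pass through $S$. After that pass
$S\subseteq S_1$. Each later pass for this edge therefore visits a subset of
$S_1$ of cardinality $|S_1|$, that is, $S_1$ itself. So all checks concern the
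same set $S_1$, which thus represents the successor. For the converse, select
sets that represent the successors. \qed
\end{proof}

\noindent\textbf{A round} consists of three phases.
\begin{enumerate}
\item Create an arbitrary finite set $\New$ of unmarked cells with arbitrary
  colours.
\item Repeat the following. Call Check. If all cells of $\New$ are marked, leave
  the loop. Otherwise \emph{increment}: go through $\New$ in increasing order
  and unmark the visited cells until an unmarked cell is found, then mark this
  cell. Block if there is none.
\item Test that $\Old$ is empty, which forces the loss of its cells. In one
  pass, unmark the cells of $\New$ and move them to $\Old$.
\end{enumerate}

Phase~2 runs a binary counter whose digits may vanish at any time. The key fact
is that it still enumerates all subsets of the surviving digits.

\begin{lemma}\label{lem:sieve}
In a completed round, let $B$ be the value of $\New$ at the end of phase~2. For
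every $Y\subseteq B$ there is a call of Check in this round throughout which
$Z=Y$.
\end{lemma}
\begin{proof}
All cells of $Y$ are marked during the last call. Consider the first call during
which they are all marked. Suppose that some cell $z\notin Y$ is marked when
this call begins, and consider the latest preceding increment that marked $z$.

That increment visited all cells of $Y$ smaller than $z$ and found them marked,
for otherwise it would have stopped earlier. It changed no cell greater than
$z$. No later increment before our call changed such a cell either, because it
would first have visited and unmarked $z$. Hence the cells of $Y$ greater than
$z$ were also marked before that increment. So all of $Y$ was marked during an
earlier call, a contradiction.

Thus $Z=Y$ when the call begins. Check changes no marks, and no cell of $B$ is
lost in phase~2, so $Z=Y$ throughout. \qed
\end{proof}

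\begin{proof}[of Theorem~\ref{thm:hard}]
The automaton performs any number of rounds. It then verifies that $\Old$
contains the root, as in step~3 of Check but counting in its finite control, and
enters the final state. It can be constructed in elementary time.

Suppose that the automaton accepts. The invariant holds initially, as
$\Old=\emptyset$. Assume that it holds before some round, and let a subset $Y$
of $\Old$ represent a vertex $(P,i)$ after this round. By
Lemma~\ref{lem:sieve}, some call in the round had $Z=Y$ throughout, and this
call returned. By Lemma~\ref{lem:check}, $M$ does not reject $w$ within $p_i$
steps, and all successors of $(P,i)$ were contained in the previous set $\Old$.
They are therefore safe, and so is $(P,i)$. Hence the invariant always holds.
The root is safe, so $M$ accepts $w$.

Suppose that $M$ accepts $w$. List the patterns of the graph as $P_1,\dots,P_h$
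with $o(P_1)\leq\dots\leq o(P_h)$, and let $\ell$ be the largest level. We
perform $h$ rounds and lose no cells except those of $\Old$ in phase~3. In round
$m$ we create $p_\ell$ pad cells and one copy of each of $P_1,\dots,P_m$. Each
copy and each pad cell is placed in its own, previously unused subtree with a
root of the form $1^a2$. This is possible because the maps $v\mapsto uv$
preserve all relations.

Let $\New$ contain the vertex $(P,i)$ in round $m$. Since $P$ has a
$\preceq$-least element, it lies within a single copy. Hence $o(P)\leq o(P_m)$
by (D3). Every successor $(P',i+1)$ has $o(P')<o(P_m)$, so $P'$ is among
$P_1,\dots,P_{m-1}$. As $i+1\leq\ell$, the set $\Old$ contains this successor.
By Lemma~\ref{lem:check}, all calls of Check can return. After round $h$ the set
$\Old$ contains the root, and the automaton accepts. This run also proves the
last claim of the theorem. \qed
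\end{proof}

\appendix

\section{Collapsing Functions}\label{app:theta}

We use a variant of the collapsing functions of \cite{Buc86,RW93}. Let $\oplus$
be the natural sum of ordinals, which is commutative and strictly monotone.
Ordinals below $\omega^\alpha$ are closed under $\oplus$. Ordinals below an
$\varepsilon$-number are also closed under $\xi\mapsto\omega^\xi$.

Fix $m\geq1$. Put $\Omega_0=0$ and $\Omega_j=\aleph_j$ for $j\geq1$. We define
functions $\vartheta_j\colon\Omega_{m+1}\times\Omega_j\to\Omega_j$ for
$j=m,\dots,1$, in this order. For $\beta<\Omega_j$, let $D_j(\beta)$ be the
closure of $\{\xi:\xi<\beta\}\cup\{0,\Omega_1,\dots,\Omega_m\}$ under $\oplus$,
under $\xi\mapsto\omega^\xi$, and under all $\vartheta_i$ with $i>j$. By
recursion on $\alpha$, let $\vartheta_j(\alpha,\gamma)$ be the least
$\varepsilon$-number $\beta>\max(\gamma,\Omega_{j-1})$ such that
\begin{equation}\label{eq:collapse}
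  \vartheta_j(\alpha',\gamma')<\beta\qquad\text{whenever }
  \alpha'<\alpha,\ \alpha'\in D_j(\beta)\text{ and }\gamma'<\beta .
\end{equation}

Such a $\beta$ exists below $\Omega_j$. Start with
$\beta_0=\max(\gamma,\Omega_{j-1})$. Let $\beta_{n+1}$ be the least
$\varepsilon$-number above $\beta_n$ and above all
$\vartheta_j(\alpha',\gamma')$ with $\alpha'<\alpha$, $\alpha'\in D_j(\beta_n)$
and $\gamma'<\beta_n$. There are fewer than $\Omega_j$ such values, and
$\Omega_j$ is regular and uncountable. So $\sup_n\beta_n<\Omega_j$, and this
supremum satisfies \eqref{eq:collapse}.

Increasing $\alpha$ or $\gamma$ only strengthens the conditions on $\beta$.
Hence $\vartheta_j$ is weakly monotone in both arguments.

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

Fix $k$ and one of the two embedding relations. We shall define
\emph{expressions} $E$, each with a set $\sem E$, an ordinal $o(E)$ and a
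pattern $\code(E)$. We shall also define an initial expression $E_0$, and an
expression $E-t$ for each $k$-tree $t\in\sem E$. They will have the following
properties.
\begin{description}
\item[(R1)] $\sem{E_0}$ contains all $k$-trees. If $s,t\in\sem E$ are $k$-trees
  and $t$ does not embed into $s$, then $s\in\sem{E-t}$.
\item[(R2)] $o(E-t)<o(E)$.
\item[(R3)] If $\code(E)\hookrightarrow\code(E')$, then $o(E)\leq o(E')$.
\item[(R4)] $E_0$, $E-t$ and $\code(E)$ are computable in elementary time, and
  $|E-t|$ is bounded by a fixed polynomial in $|E|+|t|$.
\end{description}

These properties give a descent system. For a controlled bad sequence
$\pi=t_1\dots t_i$, put $E_\pi=(\cdots(E_0-t_1)\cdots)-t_i$. This is defined, by
(R1) and induction. Take the vertices $(\code(E_\pi),|\pi|)$, with an edge from
the vertex of $\pi$ to that of each controlled bad extension $\pi t$. By (R2)
and K\"onig's lemma, there are only finitely many controlled bad sequences. A
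longest one gives (D1). Iterating a polynomial $i$ times is elementary in $i$,
so (R4) gives (D2). By (R3), $o(E)$ only depends on $\code(E)$. Together with
(R2) this gives (D3).

\subsection{Proof of Part 1}\label{app:kruskal}

An expression is a pair $E=(U,\mathcal P)$ of a set $U\subseteq\{1,\dots,k\}$
and a finite list $\mathcal P$ of \emph{productions} $a(A_1\dots A_l)$. Here $a$
is a label, and each \emph{factor} $A_i$ is $\square$, $F$ or $F^*$ for a
previously constructed expression $F$.

The set $\sem E$ is generated by two kinds of rules. A label $a\in U$ generates
all $a(f)$ with $f\in\sem E^*$. A production generates all $a(f_1\dots f_l)$ in
which each forest $f_i$ matches $A_i$. A forest matches $F^*$ if it lies in
$\sem F^*$. It matches $F$ if it is empty or a single tree of $\sem F$, and it
matches $\square$ if it is empty or a single tree of $\sem E$. The expression
$E_0$ has $U=\{1,\dots,k\}$ and no productions.

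We define $E-t$ by recursion on $t$. Take the first way, in some fixed order, in
which a rule of $E$ generates $t$. Remove this rule and add productions as
follows.

\smallskip\noindent\textbf{Case 1: $t=a(t_1\dots t_p)$ is generated by
$a\in U$.} If $p\geq1$, add
\[
  a\bigl((E-t_1)^*\ \square\ (E-t_2)^*\ \square\cdots\square\ (E-t_p)^*\bigr).
\]

\noindent\textbf{Case 2: $t=a(f_1\dots f_l)$ is generated by
$a(A_1\dots A_l)$.} For each $i$ such that $f_i=t_1\dots t_p$ is nonempty, add a
copy of the production in which $A_i$ is replaced by
\[
  \begin{cases}
    E-t_1 & \text{if }A_i=\square,\\
    F-t_1 & \text{if }A_i=F,\\
    (F-t_1)^*\,F\,(F-t_2)^*\,F\cdots F\,(F-t_p)^* & \text{if }A_i=F^*.
  \end{cases}
\]

The recursion makes one call for each node of $t$, always on a subexpression of
$E$. A call for a node with $p$ children writes $O((p+1)|E|)$ symbols, and it
uses each recursive result once. Hence $|E-t|=O(|E|\,|t|)$. Membership in
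$\sem E$ can be decided by exhaustive search. With the codes defined below, this
gives (R4).

\begin{lemma}
Property (R1) holds.
\end{lemma}
\begin{proof}
Clearly $\sem{E_0}$ contains all $k$-trees. Next, suppose that $p\geq1$ and
$t_1\dots t_p\not\leq g$. Matching greedily from the left gives a decomposition
\begin{equation}\label{eq:greedy}
  g=g_1s_1g_2\dots s_{p-1}g_p ,
\end{equation}
where each $s_i$ is a tree or empty, and $t_i$ embeds into no tree of $g_i$.

We prove the second claim by induction on $|s|$, for all $E$ and $t$. Since
$t\not\leq s$, every immediate subtree of $s$ that lies in $\sem E$ also lies in
$\sem{E-t}$. So we are done if $s$ is generated by a rule that was not removed.

Otherwise $s=a(g)$ is generated by the removed rule. In Case~1 we have
$t_1\dots t_p\not\leq g$, so $p\geq1$. By \eqref{eq:greedy} and the induction
hypothesis, the new production generates $s$. In Case~2 write
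$g=g'_1\dots g'_l$ with $g'_i$ matching $A_i$. For some $i$ we have
$f_i\not\leq g'_i$, so $f_i$ is nonempty. By the induction hypothesis, together
with \eqref{eq:greedy} if $A_i=F^*$, the forest $g'_i$ matches the replacement
of $A_i$. Hence the production added for $i$ generates $s$. \qed
\end{proof}

Codes are trees with labels $\bullet,0,\dots,k$, defined as follows.
\begin{itemize}
\item The code of a factor $F$ is $\code(F)$. The code of $F^*$ is
  $\bullet(\code(F)\,\bullet)$.
\item The code of a production is a node $\bullet$ whose subtrees are the codes
  of its factors other than $\square$.
\item Let $G_d$ be a node $\bullet$ whose subtrees are the codes of all
  productions of $E$ with at least $d$ boxes. Let $e$ be the largest number of
  boxes in a production of $E$, or $0$ if there is no production. Then
  $\code(E)$ has root label $|U|$ and subtrees $G_0,\dots,G_e$.
\end{itemize}
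We regard a code as a pattern by addressing its nodes with words over $\N$.

Use Appendix~\ref{app:theta} with $m=1$ and $\Omega=\Omega_1$. Consider any tree
with these labels. If its immediate subtrees have the values
$\alpha_0\geq\dots\geq\alpha_e$, listed in decreasing order, its value $\val$ is
\[
  \begin{cases}
    \omega^{\alpha_0}\oplus\dots\oplus\omega^{\alpha_e}
      & \text{for root label }\bullet,\\[2pt]
    \vartheta_1\bigl(\Omega^\omega\cdot j+\Omega^e\omega^{\alpha_e}+\dots+
      \Omega^0\omega^{\alpha_0},\ \alpha_0\bigr)
      & \text{for root label }j .
  \end{cases}
\]
For a leaf there are no summands involving the $\alpha_d$, and the second
argument is $0$. All values are below $\Omega$. Put $o(E)=\val(\code(E))$.

The value of a tree is at least that of each immediate subtree. It does not
decrease if a subtree is added or replaced by one of larger value. It does not
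depend on the order of the subtrees. By induction, $\val$ is therefore weakly
monotone under tree embedding, even for unordered trees. An embedding of
$\{\preceq,\lex,\sqcap\}$-patterns between codes is a tree embedding. This
proves (R3).

\begin{lemma}
Property (R2) holds.
\end{lemma}
\begin{proof}
We use induction on $|t|$. For $\code(E)$ we have $\alpha_d=\val(G_d)$, because
the subtrees of $G_{d+1}$ are among those of $G_d$. The codes of the factors $F$
and $F^*$ have the values $o(F)$ and $o(F)+1$.

Every $F$ that occurs as a factor $F$ or $F^*$ in a production of $E$ satisfies
$o(F)\leq\alpha_0<o(E)$. By the induction hypothesis, the expressions in the new
factors of $E-t$ also have ordinals below $o(E)$. As $o(E)$ is an
$\varepsilon$-number, all values $\alpha'_d$ of the immediate subtrees of
$\code(E-t)$ are below $o(E)$. We have
$\Omega^\omega=\omega^{\omega^{\Omega+1}}$ and
$\Omega^d\omega^\alpha=\omega^{\Omega\cdot d+\alpha}$. So the first argument of
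$\vartheta_1$ for $E-t$ lies in $D_1(o(E))$. By \eqref{eq:collapse}, it remains
to show that this argument is smaller than the one for $E$.

In Case~1 the coefficient of $\Omega^\omega$ decreases. In Case~2 let the
removed production have $d$ boxes. No new production has more than $d$ boxes, so
$G_{d'}$ is unchanged for $d'>d$. A new production with exactly $d$ boxes arises
by replacing one factor by finitely many factors of smaller value. Its code
therefore has a smaller value than the code of the removed production. Hence
$G_d$ disappears or its value decreases. The summands with indices below $d$ add
up to less than $\Omega^d$, so the argument decreases. \qed
\end{proof}

\subsection{Proof of Part 2}

Put $m=k+1$. We first encode $k$-trees by \emph{binary terms}
\[
  s ::= \nil\mid\langle s,s\rangle\mid j(s)\qquad(1\leq j\leq m).
\]
A \emph{$j$-component} of $s$ is a subterm with head $j$, possibly $s$ itself,
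that has no unary symbol smaller than $j$ among its ancestors in $s$. Let
$\trianglelefteq$ be the least relation such that
\begin{itemize}
\item $\nil\trianglelefteq\nil$,
\item $\langle t_1,t_2\rangle\trianglelefteq\langle s_1,s_2\rangle$ if
  $t_1\trianglelefteq s_1$ and $t_2\trianglelefteq s_2$, and
\item $j(t)\trianglelefteq j(s)$ if $t\trianglelefteq s$, or if
  $j(t)\trianglelefteq s'$ for some $j$-component $s'$ of $s$.
\end{itemize}
Encode trees and forests by
\[
  \enc(j(f))=j(\lst(f)),\quad\lst(\varepsilon)=m(\nil),\quad
  \lst(tf)=m(\langle\enc(t),\lst(f)\rangle).
\]
The $m$-components of $\lst(g)$ encode suffixes of $g$. For $j\leq k$, its
$j$-components encode subtrees whose ancestors in $g$ all have labels at least
$j$. A simultaneous induction therefore shows that
$\lst(f)\trianglelefteq\lst(g)$ implies $f\gap g$, and that
$\enc(t)\trianglelefteq\enc(s)$ implies $t\gap s$. We identify trees with their
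encodings. It then suffices to prove (R1) for $\trianglelefteq$.

\emph{Open expressions} are given by
\[
  A ::= \mathbf 0\mid\nil\mid X_j\mid A+A\mid\langle A,A\rangle\mid\mu_jA
  \qquad(1\leq j\leq m).
\]
Here $\mu_j$ binds $X_j$, and in $\mu_jA$ no $X_i$ with $i>j$ may be free in
$A$. The expressions for (R1)--(R4) are those without free variables.

An \emph{environment} $\rho$ maps some indices $j$ to open expressions of the
form $\mu_jB$. The indices of their free variables must lie in the domain of
$\rho$, and so must those of any open expression evaluated in $\rho$. Let
$\rho_{<j}$ be the restriction of $\rho$ to indices below $j$. For $E=\mu_jB$,
let $\rho[E]$ be $\rho_{<j}$ extended by $j\mapsto E$. We define sets of binary
terms by
\begin{align*}
  \sem{\mathbf 0}_\rho&=\emptyset, & \sem{\nil}_\rho&=\{\nil\},\\
  \sem{A+B}_\rho&=\sem A_\rho\cup\sem B_\rho, &
  \sem{\langle A,B\rangle}_\rho&=\langle\sem A_\rho,\sem B_\rho\rangle,\\
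  \sem{\mu_jB}_\rho&=j(\sem B_{\rho[\mu_jB]}), &
  \sem{X_j}_\rho&=\sem{\rho(j)}_\rho .
\end{align*}
These equations define membership of a term recursively. Indeed, the rules for
pairs and for $\mu_j$ pass to smaller terms, and only finitely many other steps
lie between two such steps. For $t\in\sem A_\rho$ we define $A-_\rho t$ along
the same recursion:
\begin{align*}
  \nil-_\rho\nil&=\mathbf 0,\\
  (A+B)-_\rho t&=\begin{cases}(A-_\rho t)+B&\text{if }t\in\sem A_\rho,\\
                              A+(B-_\rho t)&\text{otherwise,}\end{cases}\\
  \langle A,B\rangle-_\rho\langle t_1,t_2\rangle
     &=\langle A-_\rho t_1,B\rangle+\langle A,B-_\rho t_2\rangle,\\
  (\mu_jB)-_\rho j(t)&=\mu_j(B-_{\rho[\mu_jB]}t),\\
  X_j-_\rho t&=\rho(j)-_\rho t .
\end{align*}
By induction, the result is an open expression whose free variables have indices
in the domain of $\rho$. For $E=\mu_jB$, both $\sem E_\rho$ and $E-_\rho t$ only
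depend on $\rho_{<j}$. We omit $\rho$ when it is empty.

The computation of $E-t$ only meets subexpressions of $E$. It takes $O(|E|)$
steps for each subterm of $t$, and each step writes $O(|E|)$ symbols. So
$|E-t|=O(|E|^2|t|)$.

For $S\subseteq\{1,\dots,k\}$ and $j\in\{1,\dots,k\}\setminus S$, let
$S_j=\{i\in S:i<j\}\cup\{j\}$. Put
\[
  T_S=\sum_{j\in S}X_j+\sum_{j\in\{1,\dots,k\}\setminus S}
      \mu_j\mu_m\bigl(\nil+\langle T_{S_j},X_m\rangle\bigr),
  \qquad E_0=T_\emptyset .
\]
This recursion has depth at most $2^k$, because passing from $S$ to $S_j$
increases $\sum_{i\in S}2^{-i}$. With the codes defined below, we obtain (R4).

Consider an occurrence of some $T_S$ in $E_0$, with the environment given by its
enclosing binders. For each $j\leq k$, its summand for $j$ is, or refers to, an
expression $\mu_j\mu_m(\nil+\langle T_{S'},X_m\rangle)$. By induction on trees,
every such occurrence therefore denotes a set containing all $k$-trees. This is
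the first claim of (R1). The second claim is the case of empty environments in
the next lemma.

Let $\rho$ and $\rho'$ have the same domain. We say that $s$ \emph{transfers}
from $\rho$ to $\rho'$ if, for each $j$ in this domain, every $j$-component of
$s$ that lies in $\sem{X_j}_\rho$ also lies in $\sem{X_j}_{\rho'}$.

\begin{lemma}
Let $s\in\sem A_\rho$ transfer from $\rho$ to $\rho'$. Then
\begin{enumerate}
\item[(a)] $s\in\sem A_{\rho'}$, and
\item[(b)] $s\in\sem{A-_\rho t}_{\rho'}$ for every $t\in\sem A_\rho$ with
  $t\ntrianglelefteq s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the size of $s$. For fixed $s$ we first treat the case
$A=\mu_jB$, where $s=j(s_0)$. Let $A'=\mu_jB'$ stand for $A$ in (a) and for
$A-_\rho t$ in (b). We claim that $s_0$ transfers from $\rho[A]$ to $\rho'[A']$.

For indices $i<j$ this holds because the $i$-components of $s_0$ are
$i$-components of $s$. For the index $j$, let $s'$ be a $j$-component of $s_0$
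in $\sem{X_j}_{\rho[A]}=\sem A_{\rho_{<j}}$. For $i<j$, the $i$-components of
$s'$ are $i$-components of $s$. So $s'$ transfers from $\rho_{<j}$ to
$\rho'_{<j}$. In (b) we also have $t\ntrianglelefteq s'$, as otherwise
$t\trianglelefteq s$. The induction hypothesis gives
$s'\in\sem{A'}_{\rho'_{<j}}=\sem{X_j}_{\rho'[A']}$. This proves the claim.

In (b) we have $t=j(t_0)$ with $t_0\ntrianglelefteq s_0$. In both cases the
induction hypothesis for $s_0$ and $B$ now gives
$s_0\in\sem{B'}_{\rho'[A']}$. This means $s\in\sem{A'}_{\rho'}$.

The remaining cases follow by an inner induction on $A$. The cases $\mathbf 0$
and $\nil$ are trivial. For $A=X_j$, (a) holds since $s$ is a $j$-component of
itself, and (b) is the case just treated, applied to $\rho(j)$. For a sum, take
a summand containing $s$. Apply (b) to it if it is modified, and (a) otherwise.
For $s=\langle s_1,s_2\rangle$, both $s_1$ and $s_2$ transfer, which gives (a).
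In (b) we have $t=\langle t_1,t_2\rangle$ with $t_i\ntrianglelefteq s_i$ for
some $i$. Apply (b) to this coordinate and (a) to the other. \qed
\end{proof}

Using Appendix~\ref{app:theta}, we define ordinals $o(A)$ and
$\gamma_j(A)<\Omega_j$ simultaneously:
\begin{gather*}
  o(\mathbf 0)=0,\qquad o(\nil)=1,\qquad o(X_j)=\Omega_j,\qquad
  o(A+B)=o(A)\oplus o(B),\\
  o(\langle A,B\rangle)=\omega^{o(A)\oplus o(B)},\qquad
  o(\mu_jB)=\vartheta_j(o(B),\gamma_j(B)),\\
  \gamma_j(\mu_iB)=\begin{cases}0&\text{if }i<j,\\ o(\mu_iB)&\text{if }i=j,\\
                                \gamma_j(B)&\text{if }i>j.\end{cases}
\end{gather*}
On $\mathbf 0$, $\nil$ and variables, $\gamma_j$ is $0$. On sums and pairs it is
the maximum over the two arguments.

\begin{lemma}\label{lem:closure}
If $\Omega_{j-1}<\beta<\Omega_j$ and $\gamma_j(A)<\beta$, then $D_j(\beta)$
contains $o(A)$ and all $\gamma_i(A)$ with $i>j$.
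\end{lemma}
\begin{proof}
We use induction on $A$. Only the case $A=\mu_lB$ needs an argument. If $l<j$,
then $o(A)<\Omega_{j-1}<\beta$. If $l=j$, then $o(A)=\gamma_j(A)<\beta$. In both
cases $\gamma_i(A)=0$ for $i>j$. If $l>j$, the induction hypothesis applies to
$B$. Then $o(A)\in D_j(\beta)$ by closure under $\vartheta_l$, and $\gamma_i(A)$
is one of $0$, $o(A)$ and $\gamma_i(B)$. \qed
\end{proof}

Call $(A,\rho)$ \emph{coherent} if, for all $j$ in the domain of $\rho$, we have
$\gamma_j(A)<o(\rho(j))$, and $\gamma_j(\rho(i))<o(\rho(j))$ for all $i>j$ in
the domain. Property (R2) is the case of the empty environment in the next
lemma.

\begin{lemma}
Let $(A,\rho)$ be coherent, let $t\in\sem A_\rho$, and put $A'=A-_\rho t$. Then
$o(A')<o(A)$, and $\gamma_j(A')<o(\rho(j))$ for all $j$ in the domain of $\rho$.
\end{lemma}
\begin{proof}
We follow the recursion that defines $A'$. The cases of $\nil$ and of sums are
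immediate. For pairs, use that
$\omega^{\alpha'\oplus\beta}\oplus\omega^{\alpha\oplus\beta'}
<\omega^{\alpha\oplus\beta}$ whenever $\alpha'<\alpha$ and $\beta'<\beta$.

Let $A=\mu_iB$ and $A'=\mu_iB'$. The pair $(B,\rho[A])$ is coherent, because
$\gamma_i(B)<o(A)$ and $\gamma_j(B)=\gamma_j(A)$ for $j<i$. By the induction
hypothesis, $o(B')<o(B)$ and $\gamma_i(B')<o(A)$. Lemma~\ref{lem:closure} gives
$o(B')\in D_i(o(A))$, so $o(A')<o(A)$ by \eqref{eq:collapse}. Now let $j$ be in
the domain of $\rho$.
\begin{itemize}
\item If $j<i$, then $\gamma_j(A')=\gamma_j(B')<o(\rho(j))$ by the induction
  hypothesis.
\item If $j=i$, then $\gamma_j(A')=o(A')<o(A)=\gamma_j(A)<o(\rho(j))$.
\item If $j>i$, then $\gamma_j(A')=0<o(\rho(j))$.
\end{itemize}

Let $A=X_i$. Then $A'=\rho(i)-_{\rho_{<i}}t$ begins with $\mu_i$, so
$o(A')<\Omega_i=o(A)$. The pair $(\rho(i),\rho_{<i})$ is coherent. The induction
hypothesis gives the required bounds for $j<i$, and it gives
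$\gamma_i(A')=o(A')<o(\rho(i))$. For $j>i$ we have $\gamma_j(A')=0$. \qed
\end{proof}

It remains to define the codes. Take the syntax tree of $E$ and colour each node
by its symbol. Add a new root with its own colour. Subdivide the left and the
right edge below each binary symbol by \emph{connectors}, which get two further
colours. Assign the letter $j$ to $\mu_j$, the letter $m+1$ to all other
symbols, and the letters $m+2$ and $m+3$ to left and right connectors. Address
each node by the letters on the path to it, excluding the new root and including
the node itself. The result is the pattern
$\code(E)\subseteq\{1,\dots,k+4\}^*$.

\begin{lemma}
Property (R3) holds.
\end{lemma}
\begin{proof}
Let $h$ embed $\code(E)$ into $\code(E')$. It preserves colours, so it maps root
to root. If $v=uj$, then $h(u)\preceq_jh(v)$. Thus all letters from $h(u)$ to
$h(v)$ are at least $j$. The parent of a connector has letter $m+1$. So if $v$
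is a connector, then $h(v)$ is a child of $h(u)$.

Consequently $E\ll E'$, where $\ll$ is the least relation on open expressions
such that $A\ll B$ holds in the following two cases.
\begin{enumerate}
\item[(i)] $A$ and $B$ have the same head symbol, and their corresponding
  arguments are related by $\ll$.
\item[(ii)] $A\ll B_0$ for an argument $B_0$ of $B$, and the letter of the head
  of $B$ is at least that of the head of $A$.
\end{enumerate}
We show by induction that $A\ll B$ implies $o(A)\leq o(B)$ and
$\gamma_l(A)\leq\gamma_l(B)$ for all $l$. In case~(i) this holds because all
operations involved are weakly monotone. In case~(ii) it is clear if $B$ is a
sum or a pair.

Otherwise $B=\mu_iB_0$ and $A=\mu_jA_0$ with $j\leq i$. If $j<i$, then
$o(A)<\Omega_j\leq\Omega_{i-1}<o(B)$. If $j=i$, then
$o(A)=\gamma_i(A)\leq\gamma_i(B_0)<o(B)$. For $l<i$ we have
$\gamma_l(A)\leq\gamma_l(B_0)=\gamma_l(B)$. For $l>j$ we have $\gamma_l(A)=0$.
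The only remaining case is $l=j=i$, where
$\gamma_l(A)=o(A)\leq o(B)=\gamma_l(B)$. \qed
\end{proof}

This completes the proof of Proposition~\ref{prop:descent}.

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Ordering the children arbitrarily shows $\TREE(k)\leq\Kr(k)$. For the converse
inclusion, let $g$ be elementary. We show $g(\Kr(k))\leq\TREE(k')$ for some $k'$
elementary in $k$.

Put $\ell=\Kr(k)$, and let $c_0,\dots,c_\ell$ be the codes along a longest path
of the descent system from Appendix~\ref{app:kruskal}. Their values strictly
decrease, and $\val$ is monotone under embeddings of unordered trees. So these
codes form a bad sequence of unordered trees. As in Section~\ref{sec:lower},
choose $p_0\geq2$ elementary in $k$ and put $p_{i+1}=2^{p_i}$, such that $p_i$
bounds $|c_i|$ and $g(i)$.

Let \emph{block $i$} list all trees of the following form. The root has a fixed
new label and two subtrees. One is $c_i$, and the other is a path of $p_i+2$
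nodes labelled from two further new labels. An embedding between two such trees
maps code into code and path into path. Distinct paths of equal length do not
embed into each other. So the concatenation of the blocks $0,\dots,\ell$ is bad.

The trees of block $i$ have at most $2p_i+3$ nodes, and there are
$4p_{i+1}\geq2p_{i+1}+3$ of them. Put $2p_0+3$ single nodes with distinct new
labels in front. The resulting sequence is bad, and its $j$-th tree has at most
$j$ nodes. It uses elementarily many labels, and its length is at least
$p_\ell\geq g(\Kr(k))$. \qed

\end{document}
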